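\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Hold}{\textup{\textsc{Hold}}}
\newcommand{\Focus}{\textup{\textsc{Focus}}}
\newcommand{\Lift}{\textup{\textsc{Lift}}}
\allowdisplaybreaks

\begin{document}
\title{Instance-Optimal Reward Teaching for\\ Federated Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In reward teaching for federated multi-armed bandits (FMAB), a server edits the rewards seen by self-interested clients so that they settle on a globally optimal arm, which the server does not know in advance. Shi, Xiong, Shen and Yang obtained logarithmic regret and adjustment cost for UCB1 and $\varepsilon$-greedy clients. They left open the optimal dependence on the instance, Thompson sampling (TS) clients, and arbitrary no-regret clients. This work first proves an instance-dependent lower bound on the regret plus any multiple of the cost. A design called \emph{Teaching-by-Levels (TBL)} then attains the exact optimal regret constant, at logarithmic cost, for all reward distributions on $[0,1]$ and all mixtures of UCB1, KL-UCB and TS clients. It attains the exact regret--cost trade-off when all clients run TS, and for all these mixtures when there are two arms. Without knowing the clients' strategies, and with $\varepsilon$-greedy clients allowed, it is within a factor of two of the optimal regret. A second design, \emph{Teaching with Descending Rewards (TDR)}, improves the earlier UCB1 regret bound in finite time. Finally, a client with logarithmic regret is constructed against which every server suffers nearly linear regret or cost.
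\end{abstract}

\section{Introduction}
In federated multi-armed bandits (FMAB) \cite{shishen,zhu}, $M$ clients face different local versions of a $K$-armed bandit, and a server wants them to play the arm $k_\dagger$ that is best on average. Reward teaching, due to Shi, Xiong, Shen and Yang \cite{source}, treats the case in which the clients cannot be reprogrammed. Each client runs its own bandit algorithm, and the server can only alter, at a cost, the rewards that the clients see.

The strongest guarantee in \cite{source} concerns its Teaching-While-Learning (TWL) design with UCB1 clients. Let $\mu_{k,m}$ be the mean of arm $k$ at client $m$, let $\mu_{\dagger,m}=\mu_{k_\dagger,m}$, and let $\Delta_k$ be the global gap of arm $k$, with $\Delta_{k_\dagger}$ set to the smallest gap $\Delta_{\min}$. Theorem~12 of \cite{source} bounds the regret and cost by
\begin{align}
R_F(T)&=O\Big(\sum_m\sum_{k\ne k_\dagger}\Big[\frac{1}{\mu_{\dagger,m}M\Delta_k}+\frac{\Delta_k}{\mu_{\dagger,m}^2}\Big]\log T\Big),\label{eq:oldR}\\
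C_F(T)&=O\Big(\sum_m\Big[\sum_k\frac{1-\mu_{k,m}}{M\Delta_k^2}+\sum_{k\ne k_\dagger}\Big(\frac{\mu_{k,m}}{\mu_{\dagger,m}M\Delta_k^2}+\frac{\mu_{k,m}}{\mu_{\dagger,m}^2}\Big)\Big]\log T\Big).\label{eq:oldC}
\end{align}
We know of no later improvement. These bounds were shown to be optimal only in $M$ and $T$. The same paper asks for the right dependence on the other parameters, for an analysis with Thompson sampling (TS) clients, and whether its guarantees extend to all no-regret clients. We obtain the following results.

$\bullet$ \textbf{A lower bound.} For every $\lambda\ge0$, every consistent server has $R_F+\lambda C_F\ge(V_\lambda-o(1))\log T$, where $V_\lambda$ is the value of an explicit program (Theorem~\ref{thm:lower}).

$\bullet$ \textbf{Exact constants.} When the server knows which strategies the clients run, Teaching-by-Levels (TBL) attains $V_0$ at logarithmic cost for every mixture of UCB1, KL-UCB and TS clients. It attains $V_\lambda$ for every $\lambda$ if all clients run TS or if $K=2$ (Theorem~\ref{thm:main}).

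$\bullet$ \textbf{A strategy-agnostic guarantee.} One version of TBL, with no tuning parameter, handles every mixture of UCB1, KL-UCB, TS and $\varepsilon$-greedy clients. Its regret constant is at most $2V_0$. For UCB1 clients it gives
\[
\limsup_{T\to\infty}\frac{R_F(T)}{\log T}\le\sum_{k\ne k_\dagger}\Big[\frac1{2\Delta_k}+\sum_m\frac{2\Delta_k}{\mu_{\dagger,m}^2}\Big],\qquad
\limsup_{T\to\infty}\frac{C_F(T)}{\log T}\le\sum_{k\ne k_\dagger}\Big[\frac1{2\Delta_k^2}+\sum_m\frac{2\mu_{k,m}}{\mu_{\dagger,m}^2}\Big].
\]
The products of $1/\mu_{\dagger,m}$ with inverse gaps in \eqref{eq:oldR} and \eqref{eq:oldC} have disappeared.

$\bullet$ \textbf{A finite-time improvement.} Teaching with Descending Rewards (TDR) removes this product from \eqref{eq:oldR} in finite time, with universal constants (Theorem~\ref{thm:tdr}).

$\bullet$ \textbf{A limit on generality.} Logarithmic regret of the clients does not suffice for teaching an unknown target (Theorem~\ref{thm:impossible}).

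The guarantees for TBL are asymptotic, and their lower-order terms vanish slowly. For UCB-type clients with $K\ge3$ and $\lambda>0$, our upper and lower constants need not agree.

\section{Related Works}
\textbf{FMAB and instance optimality.} For clients that follow the server's instructions, R\'eda et al.\ \cite{reda} prove an instance-dependent regret lower bound with Gaussian rewards, and Shidani and Vakili \cite{shidani} give an order-optimal algorithm. Our information constraint has the same origin \cite{lai,graves}. The sequence of a pilot estimate, a planned allocation, a test and a recovery step follows Lattimore and Szepesv\'ari \cite{end}. Our test adapts the dual formula of Honda and Takemura \cite{honda}. The new task here is to realize an allocation through rewards alone, while leaving each client in a state from which it abandons the explored arms.

\textbf{Reward adjustments in MAB.} Poisoning attacks promote a target that is known beforehand. Jun et al.\ \cite{jun} keep the other arms' empirical means below that of the target. Rangi et al.\ \cite{rangi} replace their rewards by zero, which is also the final teaching rule in \cite{source} and here. Zuo \cite{zuo} gives nearly tight costs for unbounded adjustments, and Zeng et al.\ \cite{zeng} give tight costs for bounded offline injections. Xu et al.\ \cite{xu} mislead mean-based algorithms by corrupting only the initial rounds. Our condition (R1) is a quantitative relative of the mean-based property \cite{braverman,xu} and of the suppression bounds used in \cite{zeng}.

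\textbf{Incentives for learning agents.} In \cite{scheid,liu,zhang}, a principal offers payments that the agents take into account. In reward teaching, the adjustment is made after the action and is hidden from the client.

\section{Problem Formulation}
\subsection{Federated Multi-armed Bandits and Reward Teaching}
The model is that of \cite{source}. Successive pulls of arm $k$ by client $m$ reveal successive terms of an i.i.d.\ sequence with law $P_{k,m}$ on $[0,1]$ and mean $\mu_{k,m}$. The $KM$ sequences are independent, and $K\ge2$. The global means are $\nu_k=\frac1M\sum_m\mu_{k,m}$. An \emph{instance} has a unique maximizer $k_\dagger$ of $\nu_k$ and, as in \cite{source}, $\mu_{\dagger,m}>0$ for all $m$. We write $\nu_\dagger=\nu_{k_\dagger}$, $\Delta_k=\nu_\dagger-\nu_k$ for $k\neq k_\dagger$, and $L=\log T$.

In round $t\le T$, client $m$ selects an arm $\pi_m(t)$ using the rewards revealed to it so far and private randomness. The server, which knows $T$, sees all actions and true rewards. It adds $\sigma_m(t)$ to the reward of client $m$ and reveals the result, which must lie in $[0,1]$.

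\subsection{Learning Objectives}
Let $N_{k,m}(t)$ count the pulls of arm $k$ by client $m$ up to round $t$. The regret and cost are
\[
R_F(T)=\sum_m\sum_{k\ne k_\dagger}\Delta_k\Eb N_{k,m}(T),\qquad C_F(T)=\sum_m\sum_{t\le T}\Eb|\sigma_m(t)|.
\]

\subsection{Client Strategies}
We drop $m$ when discussing one client. Just before a round, $N_k$ and $S_k$ denote the number of pulls and the sum of revealed rewards of arm $k$. The \emph{perceived mean} is $\hat\mu'_k=S_k/N_k$, with $\hat\mu'_k=1$ if $N_k=0$. Put $\hat\mu'_{\max}=\max_k\hat\mu'_k$.

In the next definition, $h(x,y)\log T$ is the number of pulls after which a client abandons an arm of perceived mean $x$ in favor of one of perceived mean $y$. The constant $c$ measures forced exploration.

\begin{definition}[Regular Strategies]\label{def:regular}
Let $c\ge0$. Let $h\ge0$ be continuous on $\{0\le x<y\}$, nondecreasing in $x$ and nonincreasing in $y$. A strategy is \emph{$(h,c)$-regular} if, for some constant $A$, we have $h(x,y)\le A/(y-x)^2$ and the following hold uniformly over all adaptive rules for generating revealed rewards.
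\begin{itemize}
\item[(R1)] For $\delta\in(0,1)$ and $H\ge2$, call a pull of arm $k$ in a round $t\le H$ a \emph{$(\delta,H)$-violation} if
\[
\hat\mu'_k<\hat\mu'_{\max}-\delta\quad\text{and}\quad N_k>h(\hat\mu'_k,\hat\mu'_{\max}-\delta)\log H.
\]
After any history, the expected number of further violations on each arm is at most $c\log H+A\delta^{-4}$.
\item[(R2)] Fix $k\ne j$, $0\le x<y$ and $0<n<h(x,y)$. The expected number of rounds $t\le T$ with $\pi(t)=j$, $\hat\mu'_j\le y$, $\hat\mu'_k\ge x$ and $N_k\le nL$ is $o(T)$. Also, $\Pb(N_k(T)\le n'L)\to0$ for every $n'<c$.
\end{itemize}
\end{definition}

Call a round a \emph{$\delta$-mistake} if $\hat\mu'_{\pi(t)}\le\hat\mu'_{\max}-\delta$. A mistake in a round $t\le H$ is either a $(\delta/2,H)$-violation or has $N_{\pi(t)}\le4A\delta^{-2}\log H$. Hence, after any history,
\begin{equation}\label{eq:mistakes}
\Eb[\text{number of further $\delta$-mistakes up to round $H$}]=O(\delta^{-2}\log H+\delta^{-4}).
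\end{equation}

\begin{definition}[Tie-sharing Strategies]\label{def:share}
A strategy is \emph{tie-sharing} if there are $p,B>0$ with the following property. Suppose that $g\in(0,1)$ and every arm has $N_kg(1-g)\ge B$. If a set of arms contains some arm with $S_k\ge gN_k-1$ and every arm with $S_k>gN_k+1$, then the next pull lies in that set with probability at least $p$.
\end{definition}

Unless stated otherwise, client $m$ is $(h_m,c_m)$-regular. We put $f_m=h_m(0,\mu_{\dagger,m})+c_m$. Table~\ref{tab} lists the four examples verified in Section~\ref{sec:clients}, where $\kl$ is the Bernoulli relative entropy. For $y\ge1$, $1/\kl(x,y)$ is read as $0$.

\begin{table}[ht]
\centering
\caption{Parameters of the client strategies.}\label{tab}
\begin{tabular}{lccc}
\toprule
Strategy & $h(x,y)$ & Forced exploration & $f_m$\\
\midrule
UCB1 & $2/(y-x)^2$ & $0$ & $2/\mu_{\dagger,m}^2$\\
KL-UCB, TS & $1/\kl(x,y)$ & $0$ & $-1/\log(1-\mu_{\dagger,m})$\\
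$\varepsilon$-greedy, $\varepsilon(t)=\min\{1,cK/t\}$ & $0$ & $c$ & $c$\\
\bottomrule
\end{tabular}
\end{table}

\section{Two Coupled Constraints and Design Objectives}
Suppose client $m$ ends with $n_{k,m}L$ pulls of arm $k\ne k_\dagger$, at perceived mean $x_{k,m}$. Two constraints apply to these numbers.

\textbf{Learning.} The server must rule out that $k$ is optimal. For $n\in(0,\infty)^M$ define
\[
I_k(n)=\inf\Big\{\sum_mn_m\KL(P_{k,m},Q_m):\ \frac1M\sum_m\Eb_{Q_m}X>\nu_\dagger\Big\},
\]
where the $Q_m$ are laws on $[0,1]$ and $\inf\emptyset=\infty$. The constraint is $I_k(n_{k,\cdot})\ge1$. By Pinsker's inequality and Cauchy--Schwarz, $n_m\equiv1/(2M\Delta_k^2)$ satisfies it. Therefore
\begin{equation}\label{eq:G}
G_k:=\inf\Big\{\sum_mn_m:I_k(n)\ge1\Big\}\le\frac1{2\Delta_k^2}.
\end{equation}

\textbf{Teaching.} At sublinear cost, the perceived mean of $k_\dagger$ approaches $\mu_{\dagger,m}$. The client must be willing to leave arm $k$ for an arm of that mean.

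\textbf{The combined program.} Moving the mean of arm $k$ to $x_{k,m}$ costs $|\mu_{k,m}-x_{k,m}|$ per pull. For $\lambda\ge0$, this leads to
\begin{equation}\label{eq:V}
\begin{aligned}
V_\lambda=\inf_{n>0,\,x}\ &\sum_m\sum_{k\ne k_\dagger}n_{k,m}\big(\Delta_k+\lambda|\mu_{k,m}-x_{k,m}|\big)\\
\text{subject to }\ &I_k(n_{k,\cdot})\ge1,\quad0\le x_{k,m}<\mu_{\dagger,m},\quad n_{k,m}\ge\max\{h_m(x_{k,m},\mu_{\dagger,m}),c_m\}.
\end{aligned}
\end{equation}
Call a server \emph{consistent} if, on every instance, $C_F(T)=o(T)$ and $R_F(T)=o(T^\beta)$ for all $\beta>0$. The server may know the clients' strategies.

\begin{theorem}[Lower Bound]\label{thm:lower}
For regular clients, every consistent server, every instance and every $\lambda\ge0$,
\[
\liminf_{T\to\infty}\frac{R_F(T)+\lambda C_F(T)}{\log T}\ge V_\lambda.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The theorem sets the objective for our designs.
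\begin{center}
\fbox{\emph{\textbf{Goal:} attain $R_F(T)+\lambda C_F(T)=(V_\lambda+o(1))\log T$ on every instance.}}
\end{center}

\begin{remark}\label{rmk:twl}
The factor $1/\mu_{\dagger,m}$ in \eqref{eq:oldR} is a real loss of TWL. Use the parameters of \cite[Thm.~12]{source}. With probability tending to one, arm $k$ stays active until an epoch $\psi$ with $2^{-\psi-1}\le\Delta_k$. Each client is therefore shown at least $(4-o(1))L/(M\Delta_k^2)$ ones on that arm. Appendix~\ref{app:lower} shows that its limiting perceived mean is at most $\mu_{\dagger,m}$. Hence TWL has $\liminf R_F/L\ge\sum_m\sum_{k\ne k_\dagger}4/(\mu_{\dagger,m}M\Delta_k)$.
\end{remark}

\section{TBL: Algorithm Design}
TBL rests on the fact that, over polylogarithmically many rounds, a regular client is almost greedy. A vanishing advantage in perceived mean is then enough to direct its pulls. So an arm can be explored while its perceived mean is held at the \emph{level} at which it will later be abandoned. Set
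\[
\eta=1/\log L,\qquad\delta=L^{-0.1},\qquad\ell=\lceil L^{0.9}\rceil,\qquad W=\lceil L/\eta^6\rceil.
\]
Throughout, $T$ is large; in particular $2K\delta\le\eta/2$.

\textbf{Three routines.} The server keeps a current level $g$ for each client.
\begin{itemize}
\item $\Hold(g,w)$ is a rule for one arm. When the arm is pulled in state $(N,S)$, reveal $1$ if $S<g(N+1)$, reveal $0$ if $S\ge(g+w)(N+1)$, and otherwise reveal the true reward.
\item $\Focus(k,s)$ applies $\Hold(g,\delta)$ to arm $k$ and $\Hold(g-2\delta,0)$ to the other arms until $N_k\ge s$. It then sets $g\gets g-2\delta$.
\item $\Lift(\Wc,g^*)$ applies $\Hold(g,0)$ to all arms and runs in cycles. A cycle computes $Z=\sum_{j\in\Wc}N_j$, sets
\[
g\gets\min\{g^*,\,1-(1-g)Z/(Z+1)\},
\]
and waits until every arm of $\Wc$ has been pulled again. The routine stops after the cycle in which $g=g^*$.
\end{itemize}
A client with no routine running receives $\Hold(g,0)$ on all arms.

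\textbf{Plans.} For laws $P=(P_m)_m$, define
\begin{equation}\label{eq:J}
J(n,b,\theta;P,\nu)=\sum_mn_m\Big(\Eb_{P_m}\log\Big(b_m+\frac{\theta(1-X)}{n_m}\Big)+1-b_m\Big)-\theta M(1-\nu).
\end{equation}
Let $\hat P_{k,m}$, $\hat\mu_{k,m}$ and $\hat\nu_k$ be the empirical quantities from the first $\ell$ true samples of each pair $(k,m)$. Let the \emph{candidate} $a$ maximize $\hat\nu_k$. A \emph{plan} consists of multiples $n_{k,m},b_{k,m},\theta_k,x_{k,m}$ of $1/L$, for $k\ne a$, such that
\[
n_{k,m},b_{k,m},\theta_k\in[\eta,1/\eta],\qquad2\eta\le x_{k,m}\le\hat\mu_{a,m}-3\eta,\qquad J_k(\hat P_k,\hat\nu_a)\ge1+\eta.
\]
Here $J_k$ is \eqref{eq:J} with the parameters of arm $k$. Put $\hat h_{k,m}=h_m(x_{k,m}+\eta,\hat\mu_{a,m}-\eta)$. There are two ways to select a plan.
\begin{itemize}
\item \emph{Agnostic mode.} Give every $x_{k,m}$ its smallest allowed value, and minimize $\sum_mn_{k,m}$ for each $k$. This uses no knowledge of the clients.
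\item \emph{Informed mode with weight $\lambda$.} Minimize $\sum_{k,m}n_{k,m}(\hat\nu_a-\hat\nu_k+\lambda|\hat\mu_{k,m}-x_{k,m}|)$ subject to $n_{k,m}\ge\hat h_{k,m}$. For a client that is not tie-sharing, also require $x_{k,m}$ to be the same for all $k$.
\end{itemize}
Ties in these choices are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{TBL}
\begin{enumerate}
\item \textbf{Pilot.} For each client, set $g=1$ and run $\Focus(k,\ell)$ for $k=1,\dots,K$. When all clients have finished, compute $a$ and a plan. If there is no plan, skip Step 2.
\item \textbf{Sampling.} For client $m$, list the arms other than $a$ as $k_1,\dots,k_{K-1}$ in nondecreasing order of $x_{k,m}$. Put $g_i=x_{k_i,m}-2\delta(i-1)$ and set $g=g_1$. For $i=1,\dots,K-1$:
\begin{itemize}
\item if $g<g_i$, run $\Lift(\{k_i,\dots,k_{K-1},a\},g_i)$;
\item run $\Focus(k_i,\ell+n_{k_i,m}L)$.
\end{itemize}
Then apply $\Hold(g,1)$ to $a$ and $\Hold(g-2\delta,0)$ to the other arms. Call this the \emph{final focus}.
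\item \textbf{Test.} After round $2W$, stop all routines. The test fails unless every client is in its final focus with $N_{a,m}\ge W$. Let $\tilde P_{k,m}$ be the empirical law of samples $\ell+1,\dots,\ell+n_{k,m}L$. Let $\underline\nu$ be the average over clients of the mean of the first $W$ samples of $a$, minus $\eta^3$. The test passes if $J_k(\tilde P_k,\underline\nu)\ge1$ for all $k\ne a$, and fails otherwise.
\item \textbf{Recovery (only after failure).} For each client, set $g=\eta$ and run $\Focus(k,W)$ for $k=1,\dots,K$. When all have finished, let $a$ be the globally best arm on the first $W$ samples of each pair.
\item \textbf{Teaching.} Reveal the true reward on $a$ and $0$ on every other arm.
\end{enumerate}
\end{algorithm}

Equal levels never trigger $\Lift$, so it is used only with tie-sharing clients. TBL reveals only $0$, $1$ or the true reward, so binary feedback stays binary.

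\section{TBL: Theoretical Analysis}
We first analyze TBL for arbitrary regular clients, and then verify regularity for concrete strategies. The proofs are in Appendix~\ref{app:tbl}.

Let $U_\lambda$ be the value of \eqref{eq:V} when $x_{k,m}$ must be constant in $k$ for each client that is not tie-sharing. Then
\begin{equation}\label{eq:UV}
U_\lambda=V_\lambda\quad\text{if $\lambda=0$, or $K=2$, or all clients are tie-sharing.}
\end{equation}
For $\lambda=0$, this holds because one may take $x\equiv0$. In the other two cases the extra constraint is empty.

\begin{lemma}[Learning Phase in TBL]\label{lem:learn}
There is an event $\Gc$, determined by the first $2W$ rounds, with $\Pb(\Gc)\ge1-O(L^{-1/2})$, on which the following hold with deterministic error terms.
\begin{itemize}
\item[(a)] The pilot means are within $\delta$ of the true means, $a=k_\dagger$, a plan exists, and the test passes. In agnostic mode, $\sum_mn_{k,m}\le G_k+o(1)$. In informed mode, the objective of \eqref{eq:V} at the plan is at most $U_\lambda+o(1)$.
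\item[(b)] After round $2W$, each $k\ne k_\dagger$ has $0\le N_{k,m}-n_{k,m}L\le o(L)$ and $\hat\mu'_{k,m}\le x_{k,m}+\eta$. The cost spent on this pair is $n_{k,m}|\mu_{k,m}-x_{k,m}|L+o(L)$.
\item[(c)] The cost spent on $k_\dagger$ is at most $L^{0.95}$.
\end{itemize}
\end{lemma}

\begin{lemma}[Teaching Phase and Failures in TBL]\label{lem:teach}
Put $r_{k,m}=(\hat h_{k,m}-n_{k,m})_++c_m$. For $k\ne k_\dagger$,
\[
\Eb\big[\mathbf 1_\Gc\,(N_{k,m}(T)-N_{k,m}(2W))\big]\le L\,\Eb[\mathbf 1_\Gc\,r_{k,m}]+o(L).
\]
The complement of $\Gc$ contributes $o(L)$ to both regret and cost.
\end{lemma}

\begin{theorem}[Overall Performance of TBL]\label{thm:general}
For regular clients and every instance, agnostic TBL satisfies
\[
\limsup\frac{R_F(T)}L\le\sum_{k\ne k_\dagger}\Delta_k\Big(G_k+\sum_mf_m\Big),\qquad
\limsup\frac{C_F(T)}L\le\sum_{k\ne k_\dagger}\Big(G_k\max_m\mu_{k,m}+\sum_m\mu_{k,m}f_m\Big).
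\]
If all $c_m=0$, informed TBL satisfies $\limsup(R_F(T)+\lambda C_F(T))/L\le U_\lambda$ and $C_F(T)=O(L)$.
\end{theorem}

\subsection{UCB, $\varepsilon$-greedy and Thompson Sampling Clients}\label{sec:clients}
UCB1 \cite{auer} maximizes $\hat\mu'_k+\sqrt{2\log t/N_k}$. KL-UCB \cite{klucb} maximizes $\max\{q\le1:N_k\kl(\hat\mu'_k,q)\le\log t\}$. Both begin by pulling each arm once. The $\varepsilon$-greedy strategy picks a uniform arm with probability $\min\{1,cK/t\}$ and otherwise a maximizer of $\hat\mu'_k$. Ties may be broken arbitrarily.

\begin{lemma}\label{lem:ucb}
UCB1, KL-UCB and $\varepsilon$-greedy are regular with the parameters in Table~\ref{tab}.
\end{lemma}

TS \cite{thompson} draws independent $\zeta_k\sim\mathrm{Beta}(S_k+1,N_k-S_k+1)$ and pulls the maximizer. For binary feedback this is the classical algorithm; otherwise the parameters are fractional. One obstacle noted in \cite{source} is that TS can divide its pulls very unevenly between identical arms \cite{kalvit}. TBL avoids it by favoring one arm at a time.

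\begin{lemma}\label{lem:ts}
TS is tie-sharing, and it is regular with the parameters in Table~\ref{tab}.
\end{lemma}

\begin{theorem}[TBL with Mixed Clients]\label{thm:main}
Let each client run UCB1, KL-UCB, TS or $\varepsilon$-greedy. The following hold on every instance.
\begin{itemize}
\item[(i)] Agnostic TBL has $\limsup R_F(T)/L\le2V_0$, and
\[
\limsup\frac{R_F(T)}L\le\sum_{k\ne k_\dagger}\Big[\frac1{2\Delta_k}+\sum_m\Delta_kf_m\Big],\qquad
\limsup\frac{C_F(T)}L\le\sum_{k\ne k_\dagger}\Big[\frac1{2\Delta_k^2}+\sum_m\mu_{k,m}f_m\Big].
\]
\item[(ii)] If no client runs $\varepsilon$-greedy, informed TBL with $\lambda=0$ has $R_F(T)/L\to V_0$ and $C_F(T)=O(L)$.
\item[(iii)] If in addition $K=2$ or all clients run TS, then for every $\lambda\ge0$, informed TBL has $(R_F(T)+\lambda C_F(T))/L\to V_\lambda$.
\end{itemize}
No consistent server improves the limits in (ii) and (iii) on any instance.
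\end{theorem}

For $\varepsilon$-greedy clients, (i) gives the regret constant $\sum_{k\ne k_\dagger}(1/(2\Delta_k)+cM\Delta_k)$. The constant in \cite[Thm.~11]{source} has order $K\Delta_{\max}(\Delta_{\min}^{-2}+\sum_m\mu_{\dagger,m}^{-2})$, where $\Delta_{\max}$ is the largest gap.

\subsection{Discussions: Arbitrary No-regret Clients}
Regularity cannot be replaced by a regret guarantee for the clients.

\begin{theorem}[An Unteachable Client]\label{thm:impossible}
Let $K=M=2$. There is a client strategy, depending on $T$, with regret $O(\log T/\Delta)$ in every i.i.d.\ bandit on $[0,1]$ with gap $\Delta$, for which the following holds. For each $\beta>0$ there are two instances such that, if both clients use this strategy and $T$ is large, every server has $R_F(T)+C_F(T)\ge T^{1-\beta}$ on one of them.
\end{theorem}

\section{TDR: A Finite-time Extension}
\subsection{Algorithm Design}
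TDR keeps the successive elimination structure of TWL. It replaces the constant reward on active arms by a decreasing sequence. A high reward keeps eliminated arms from being pulled, but it must later be diluted on every active arm that is eliminated. The sequence below balances these two losses.

Let $F(\psi)=\lceil96\cdot4^\psi L/M\rceil$, and start with all arms active. In epoch $\psi=1,2,\dots$, put $d_k(\psi)=2^{-\psi}$ for an active arm. For an arm eliminated in an earlier epoch $\psi_k$, put $d_k(\psi)=2^{-\psi_k}$. The server reveals $0$ on eliminated arms, and on active arms it reveals
\[
\gamma_\psi=\min\Bigg\{1,\ \sqrt{\frac{M\sum_kd_k(\psi)}{\sum_k1/d_k(\psi)}}\Bigg\}.
\]
The epoch ends, possibly at once, when every client has $F(\psi)$ pulls of every active arm. The server estimates $\nu_k$ from these samples. It eliminates the arms whose estimate is more than $2^{-\psi-1}$ below the best active estimate. When one arm remains, its true rewards are revealed from then on.

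\subsection{Theoretical Analysis}
\begin{theorem}[TDR with UCB1 Clients]\label{thm:tdr}
Let all clients run UCB1 with the same deterministic tie-breaking rule. For every instance and every $T\ge\max\{3,K,M\}$, with universal constants,
\begin{align*}
R_F(T)&=O\Big(\sum_m\sum_{k\ne k_\dagger}\Big[\frac{1}{M\Delta_k}+\frac{\Delta_k}{\mu_{\dagger,m}^2}\Big]\log T\Big),\\
C_F(T)&=O\Big(KM+\sum_m\sum_{k\ne k_\dagger}\Big[\frac1{M\Delta_k^2}+\frac{\mu_{k,m}}{\mu_{\dagger,m}M\Delta_k^2}+\frac{\mu_{k,m}}{\mu_{\dagger,m}^2}\Big]\log T\Big).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:tdr}. Since $1-\mu_{k,m}+\mu_{k,m}/\mu_{\dagger,m}\ge1$, the cost is within the order \eqref{eq:oldC}, apart from the additive $KM$, which covers the rounding of epoch lengths.

\begin{remark}
Both regret terms are necessary. The teaching constraint always gives $V_0\ge\sum_m\sum_{k\ne k_\dagger}2\Delta_k/\mu_{\dagger,m}^2$. Also $V_0\ge\sum_{k\ne k_\dagger}\Delta_kG_k$. Suppose rewards are Bernoulli, $\Delta_k\le1/8$, and at least half of the $\mu_{k,m}$ lie in $[1/4,1/2]$. Raise those means by slightly more than $2\Delta_k$. The bound $\kl(x,y)\le(y-x)^2/(y(1-y))$ then gives $G_k\ge3/(64\Delta_k^2)$.
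\end{remark}

\section{Conclusions}
This work determined the optimal regret constant of reward teaching for UCB1, KL-UCB and TS clients. It also determined the optimal regret--cost trade-off for TS clients and, with two arms, for all three strategies. An agnostic server loses at most a factor of two in regret, and the earlier UCB1 regret bound can be improved in finite time. Arbitrary no-regret clients cannot be taught at logarithmic regret and cost.

Two gaps remain. For $\varepsilon$-greedy clients, the regret constant is known only within a factor of two. For UCB-type clients with $K\ge3$ and $\lambda>0$, the optimum is known only to lie in $[V_\lambda,U_\lambda]$. The obstacle to using $\Lift$ there is that the second-largest index of such a client can rise only through the growth of $\log t$.

\appendices
\section{Lower Bound: Theorem~\ref{thm:lower}}\label{app:lower}
We may assume the lower limit is finite. Work along horizons that attain it, so that $R_F(T)=O(L)$. Let $\tau$ be uniform on the integers in $(T/2,T]$, independent of everything else. For $k\ne k_\dagger$, let $n^T_{k,m}=N_{k,m}/L$ and $x^T_{k,m}=\hat\mu'_{k,m}$, both taken just before round $\tau$. The vectors $(n^T,x^T)$ are tight. Pass to a subsequence along which they converge in law to $(n,x)$. An open set whose probability tends to zero has probability zero under the limit.

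\emph{Teaching constraint.} With probability tending to one, each client pulls $k_\dagger$ in round $\tau$ and has already pulled it at least $T/4$ times. By the law of large numbers and $C_F=o(T)$, its perceived mean tends to $\mu_{\dagger,m}$ in probability. By \eqref{eq:mistakes}, for each fixed $\delta$, round $\tau$ is a $\delta$-mistake with vanishing probability. Hence $x_{k,m}\le\mu_{\dagger,m}$ almost surely.

Take rationals $0\le x^\circ<\mu_{\dagger,m}<y$ and $0<n^\circ<h_m(x^\circ,y)$. By (R2), $\Pb(x^T_{k,m}\ge x^\circ,\,n^T_{k,m}\le n^\circ)\to0$. By continuity of $h_m$, almost surely $n_{k,m}\ge h_m(x',\mu_{\dagger,m})$ for $x'=0$ and for all $0\le x'<x_{k,m}$. The second part of (R2), at horizon $\lfloor T/2\rfloor$, gives $n_{k,m}\ge c_m$.

\emph{Learning constraint.} We use the change of measure of \cite{lai}. Fix a rational $n^\circ>0$ with $I_k(n^\circ)<1$. Choose $\xi>0$ and laws $Q_m$, of average mean above $\nu_\dagger$, with $\sum_mn^\circ_m\KL(P_{k,m},Q_m)<1-2\xi$. After mixing in a little mass at $1$, all their means are positive. Replacing arm $k$ by these laws gives an instance $\mathbb Q$ with optimal arm $k$.

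Let $\Ac=\{n^T_{k,m}<n^\circ_m\ \forall m\}$. Consistency gives $\mathbb Q(\Ac)\le T^{-1+o(1)}$. Let $\Lambda$ be the log-likelihood ratio of the samples seen before $\tau$. On $\Ac$, it is at most the sum over $m$ of the maximum of the first $n^\circ_mL$ partial sums of $\log(dP_{k,m}/dQ_m)$. By the strong law, $\Pb(\Ac,\Lambda>(1-\xi)L)\to0$. Thus
\[
\Pb(\Ac)\le o(1)+T^{1-\xi}\mathbb Q(\Ac)\to0.
\]
Since $I_k$ is monotone, almost surely $I_k(n_{k,\cdot}+\xi)\ge1$ for every $\xi>0$.

\emph{Objective.} We have shown that $(n+\xi,(x-\xi)_+)$ is feasible in \eqref{eq:V} for all $\xi>0$. So the objective at $(n,x)$ is at least $V_\lambda$ almost surely.

The cost spent on a pair before $\tau$ is at least the absolute difference between its true and revealed reward sums. The true sum minus $\mu_{k,m}N_{k,m}$ is a martingale with second moment at most $\Eb N_{k,m}(T)=O(L)$. Therefore
\[
\frac{R_F+\lambda C_F}L\ge\Eb\sum_m\sum_{k\ne k_\dagger}n^T_{k,m}\big(\Delta_k+\lambda|\mu_{k,m}-x^T_{k,m}|\big)-O(L^{-1/2}).
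\]
The integrand is continuous and nonnegative, so Fatou's lemma completes the proof.\qed

\section{TBL: Performance Analysis}\label{app:tbl}
\subsection{The Routines}
Call $e=S-gN$ the \emph{excess} of an arm at level $g$. We use three direct consequences of the definition of $\Hold$.
\begin{itemize}
\item[(H1)] $\Hold(g,w)$ preserves the inequality $S\ge g'N$ for every $g'\le g$.
\item[(H2)] Under $\Hold(g,w)$, an arm with initial sum $S_0$ always has $S\le\max\{S_0,(g+w)N+1\}$.
\item[(H3)] Under $\Hold(g,0)$, a revealed $1$ leaves $e<1$, and a revealed $0$ lowers $e$ by $g$. So at most $(e_0)_+/g$ pulls occur with $e\ge1$, where $e_0$ is the initial excess. This remains true if the level is raised along the way.
\end{itemize}
All levels are at least $\eta$ before recovery and at least $\eta/2$ during it. By (H1), the same bounds hold for all perceived means until teaching starts.

Call an arm \emph{waiting} if its focus in the current step of the algorithm has not begun. Between routines, every waiting arm has perceived mean at least $g$. For $\Focus$ this follows from (H1). In $\Lift$, a cycle raises the level by at most $(1-g)/Z$, where $g$ is the new level. Each arm of $\Wc$ then has $e\ge-(1-g)$, and its next pull restores $e\ge0$. In particular, the focused arm has $\hat\mu'_k\ge g$ throughout every focus.

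\begin{lemma}\label{lem:focus}
Consider a focus on arm $k$, including the final focus. Let $D=\sum_{j\ne k}(S_j-(g-2\delta)N_j)_+$ at its start, and let $Y$ be the number of $\delta$-mistakes during it. The other arms are pulled at most $2D/\eta+2K/\delta+Y$ times.
\end{lemma}
\begin{proof}
A pull of $j\ne k$ that is not a mistake has $\hat\mu'_j>g-\delta$. Either $N_j<1/\delta$, or its excess at level $g-2\delta$ exceeds $\delta N_j\ge1$. Apply (H3).
\end{proof}

Call a quantity \emph{small} if its absolute value is at most $L^{0.9}(\log L)^C$ for a constant $C$. Call a round of $\Lift$ \emph{productive} if the pulled arm has $e>1$, or if it is the first pull of an arm of $\Wc$ in the current cycle. During $\Lift$, all counts are at least $\ell$ and $g\in[\eta,1-\eta]$. By Definition~\ref{def:share}, each round is productive with conditional probability at least $p$.

\begin{lemma}\label{lem:lift}
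Suppose $D=\sum_j(S_j-gN_j)_+$ and $Z_0=\sum_{j\in\Wc}N_j$ are small when a $\Lift$ starts. Suppose also that, for every $r\ge\ell$ not exceeding its length, at least $pr/2$ of its first $r$ rounds are productive. Then its length is small.
\end{lemma}
\begin{proof}
Put $r_0=\ell+Z_0+4(D/\eta+K)/p$. Suppose $i$ cycles are complete after $r$ rounds. By (H3), at most $D/\eta+K(i+1)$ of these rounds were productive. Hence $r\le r_0+4Ki/p$, and cycle $i+1$ starts with $Z+1\le2r_0+4Ki/p$.

Every cycle but the last lowers $\log(1-g)$ by at least $1/(Z+1)$, and the total decrease is at most $\log(1/\eta)$. If there are $s$ such cycles, then
\[
\frac p{4K}\log\Big(1+\frac{2Ks}{pr_0}\Big)\le\sum_{i=0}^{s-1}\frac1{2r_0+4Ki/p}\le\log\frac1\eta.
\]
So $s\le r_0\eta^{-4K/p}$, and the length is at most $r_0+4K(s+1)/p$, which is small.
\end{proof}

\subsection{Existence of Good Plans}
The next lemma extends the duality argument of \cite{honda} to a constraint on an average of means.

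\begin{lemma}\label{lem:dual}
If $n>0$ and $I_k(n)>1$, there are $b\in(0,\infty)^M$ and $\theta>0$ with $J(n,b,\theta;P_k,\nu_\dagger)>1$.
\end{lemma}
\begin{proof}
Put $z^*=M(1-\nu_\dagger)$. If $z^*=0$, take $b\equiv1$ and let $\theta\to\infty$. Then $J\to\infty$ because $\nu_k<1$.

Otherwise, let
\[
\varphi(z)=\inf\Big\{\sum_mn_m\KL(P_{k,m},Q_m):\sum_m\Eb_{Q_m}(1-X)\le z\Big\}.
\]
This function is convex and nonincreasing. It is finite on $(0,\infty)$, as one sees by mixing $P_{k,m}$ with a point mass at $1$. So it is continuous there, and $\varphi(z^*)=I_k(n)$. Since $\varphi(M)=0$, it has a subgradient $-\theta<0$ at $z^*$. Hence, for all $(Q_m)$,
\begin{equation}\label{eq:lagrange}
\sum_m\big[n_m\KL(P_{k,m},Q_m)+\theta\,\Eb_{Q_m}(1-X)\big]-\theta z^*\ge I_k(n).
\end{equation}

Fix $m$ and put $s=\theta/n_m$. Let $b_m$ be the smallest $b\ge0$ with $\Eb_{P_{k,m}}[1/(b+s(1-X))]\le1$. It exists by monotone convergence, and equality holds if $b_m>0$. Define $Q_m(du)=P_{k,m}(du)/(b_m+s(1-u))$, and place any missing mass at $1$. Mass can be missing only if $b_m=0$, and then $P_{k,m}(\{1\})=0$. Thus
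\[
\KL(P_{k,m},Q_m)=\Eb_{P_{k,m}}\log(b_m+s(1-X)),\qquad s\,\Eb_{Q_m}(1-X)=1-b_m.
\]
So the left side of \eqref{eq:lagrange} equals $J$. Adding $\xi>0$ to each $b_m$ lowers $J$ by at most $\xi\sum_mn_m$, so $b$ can be made positive.
\end{proof}

\subsection{Learning Phase: Lemma~\ref{lem:learn}}
Consider the following events, each required for all arms and clients.
\begin{itemize}
\item[(E1)] The distribution functions of $\hat P_{k,m}$ and, if a plan exists, of $\tilde P_{k,m}$ are uniformly within $\delta$ of the true one.
\item[(E2)] Every block of consecutive samples among the first $2W$ has a sum within $L^{0.6}$ of its mean.
\item[(E3)] There are at most $\ell$ $\delta$-mistakes in the first $2W$ rounds.
\item[(E4)] Every $\Lift$ satisfies the productivity hypothesis of Lemma~\ref{lem:lift}.
\item[($\Fc$)] For $W\le i\le T$, the mean of the first $i$ samples is within $\eta^3$ of $\mu_{k,m}$.
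\end{itemize}
The Dvoretzky--Kiefer--Wolfowitz inequality bounds the probability of a uniform deviation above $\delta$, with $i$ samples, by $2e^{-2i\delta^2}$. It applies to $\tilde P$ conditionally on the pilot samples, which determine the plan. Together with the Hoeffding--Azuma inequality, it shows that (E1), (E2) and (E4) fail with probability $O(1/L)$. By \eqref{eq:mistakes} and Markov's inequality, (E3) fails with probability $O(L^{0.4}/\ell)=O(L^{-1/2})$. Hoeffding's inequality gives $\Pb(\Fc^c)\le2KM/T$.

We show that these five events imply (a)--(c). We then let $\Gc$ be the event that (a)--(c) hold. Each duration bound below applies to the part of a routine run before round $2W$, and shows that the routine finishes in time.

\emph{Pilot and plan.} By Lemma~\ref{lem:focus}, a pilot focus starting at time $t$ lasts at most $2\ell+2t/\eta+2K/\delta$ rounds. So the pilot ends at a small time. By (E1), its means are accurate to $\delta$, and $a=k_\dagger$.

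For parameters in $[\eta,1/\eta]$, the logarithm in \eqref{eq:J} is monotone in $X$, with total variation at most $\log(1+\eta^{-3})$. Thus replacing $P_k$ by $\hat P_k$ or $\tilde P_k$, and $\nu_\dagger$ by $\hat\nu_a$ or $\underline\nu$, changes $J$ by at most
\begin{equation}\label{eq:stable}
\frac M\eta\big(\delta\log(1+\eta^{-3})+\delta+2\eta^3\big)=o(\eta).
\end{equation}

Take any feasible point for $U_\lambda$. Multiply $n$ by $1+\xi$, and add a sufficiently small common positive amount to $x$. By homogeneity of $I_k$ and continuity of $h_m$, all inequality constraints become strict. Add $(b,\theta)$ from Lemma~\ref{lem:dual} and round to multiples of $1/L$. By \eqref{eq:stable}, the result is an allowed informed plan for large $T$. The empirical and true objectives of any plan differ by $O(\delta/\eta)$. Letting $\xi\to0$ gives the bound $U_\lambda+o(1)$. The same argument for each $k$ separately gives the bound $G_k+o(1)$ in agnostic mode.

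\emph{Counts.} We claim that each arm has a small number of pulls outside its own focus of Step 2. We use induction over the fewer than $2K$ routines of that step.

At the start of a routine, waiting arms have small counts. A finished arm $k_i$ has $N\le L/\eta+\text{small}$ and, by (H2), $S\le g_iN+\text{small}$. All later levels are at least $g_i-2K\delta$, and $\delta L/\eta$ is small. Thus $D$ and $Z_0$ in Lemmas~\ref{lem:focus} and \ref{lem:lift} are small, and these lemmas complete the induction.

It follows that, after round $2W$, each $k\ne a$ has $N_{k,m}=n_{k,m}L+\text{small}$ and $S_{k,m}\le x_{k,m}N_{k,m}+\text{small}$. Since $N_{k,m}\ge\eta L$, its perceived mean is at most $x_{k,m}+\eta$. Also $N_{a,m}\ge2W-KL/\eta-\text{small}\ge W$. By \eqref{eq:stable} and the slack $\eta$ in the plan, the test passes.

\emph{Cost.} Pulls of an arm outside its focus have small total cost. Consider the focus of Step 2 on an arm with true mean $\mu$, at level $g$. Let $u$ and $v$ be the total amounts added and removed in its first $i$ pulls. The initial excess $e_0$ is nonnegative and small. By (E2),
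\begin{equation}\label{eq:balance}
\big|e-e_0-(\mu-g)i-u+v\big|\le L^{0.6}.
\end{equation}
Just before and just after a forced $1$, we have $e<1$. Just before and just after a forced $0$, we have $e\ge\delta\ell\ge L^{0.8}$.

If $\mu\ge g$, a run of true rewards lowers $e$ by at most $L^{0.6}$. So no forced $1$ comes after a forced $0$. Applying \eqref{eq:balance} at the last forced $1$, where $v=0$, gives $u\le1+L^{0.6}$. If $\mu<g$, the symmetric argument shows that no forced $0$ comes after a forced $1$, and $v\le e_0+L^{0.6}$. In both cases $\min\{u,v\}$ is small.

For $k\ne a$, the final excess is small by (H1) and (H2). So \eqref{eq:balance} gives
\[
u+v=n_{k,m}L|\mu-g|+\text{small}=n_{k,m}L|\mu_{k,m}-x_{k,m}|+\text{small}.
\]
In the final focus, $v=0$ and $\mu_{\dagger,m}\ge g$, so $u\le1+L^{0.6}$. This proves (b) and (c).\qed

\subsection{Teaching Phase: Lemma~\ref{lem:teach}}
Regret and cost never exceed $MT$, so $\Fc^c$ contributes $O(1)$.

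On $\Gc\cap\Fc$, Lemma~\ref{lem:learn}(c) shows that throughout teaching
\[
\hat\mu'_{k_\dagger,m}\ge\mu_{\dagger,m}-\eta^3-L^{-0.05}\ge\hat\mu_{a,m}-\eta+\delta.
\]
Every other arm keeps $\hat\mu'_{k,m}\le x_{k,m}+\eta<\hat\mu_{a,m}-\eta$. By monotonicity of $h_m$, a pull of $k$ is a $(\delta,T)$-violation unless $N_{k,m}\le\hat h_{k,m}L$. At most $(\hat h_{k,m}-n_{k,m})_+L+1$ teaching pulls satisfy this inequality. Given the first $2W$ rounds, (R1) bounds the expected number of violations by $c_mL+AL^{0.4}$. This proves the first claim.

Next we bound the probability of accepting a wrong candidate. On $\Fc$ we have $\underline\nu\le\nu_a\le\nu_\dagger$, and $J$ increases in $\nu$. So passing with $a\ne k_\dagger$ implies $J_{k_\dagger}(\tilde P_{k_\dagger},\nu_\dagger)\ge1$. Condition on the pilot samples. Using independence and $z\le e^{z-1}$, with the plan parameters of arm $k_\dagger$,
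\[
\Eb\,e^{LJ_{k_\dagger}(\tilde P_{k_\dagger},\nu_\dagger)}
=e^{-\theta ML(1-\nu_\dagger)}\prod_m\Big[\Big(b_m+\frac{\theta(1-\mu_{\dagger,m})}{n_m}\Big)e^{1-b_m}\Big]^{n_mL}\le1.
\]
By Markov's inequality this case has probability at most $1/T$, and it contributes $O(1)$.

Consider the rest of $\Gc^c\cap\Fc$. Let $Y$ count the $\delta$-mistakes of all clients after round $2W$. By Lemma~\ref{lem:focus}, the number of rounds before teaching is $t_0\le(\log L)^C(W+Y)$. If teaching starts, it has $a=k_\dagger$, with $N_{a,m}\ge W$ and $\hat\mu'_{a,m}\ge\eta/2$. By $\Fc$, this perceived mean stays at least $\eta/2-2\eta^3\ge\eta/4+\delta$. A teaching pull of $k\ne a$ that is not a mistake therefore has $N_{k,m}\le4t_0/\eta$.

So regret and cost in this case are at most $(\log L)^{C'}(W+Y)$. By \eqref{eq:mistakes}, $Y$ has conditional mean $O(L^{1.2})$ given the first $2W$ rounds. Those rounds determine $\Gc^c$, which has probability $O(L^{-1/2})$. The contribution is $O(L^{0.7}(\log L)^{C'})=o(L)$.\qed

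\subsection{Overall Performance: Theorems~\ref{thm:general} and \ref{thm:main}}
Each teaching pull of $k\ne a$ has conditional expected cost $\mu_{k,m}$. Lemmas~\ref{lem:learn} and \ref{lem:teach} therefore give, with sums over $m$ and $k\ne k_\dagger$,
\[
\frac{R_F}L\le\Eb\Big[\mathbf 1_\Gc\sum\Delta_k(n_{k,m}+r_{k,m})\Big]+o(1),\quad
\frac{C_F}L\le\Eb\Big[\mathbf 1_\Gc\sum\big(n_{k,m}|\mu_{k,m}-x_{k,m}|+\mu_{k,m}r_{k,m}\big)\Big]+o(1).
\]
In agnostic mode, $x_{k,m}\to0$ and $r_{k,m}\le f_m+o(1)$ on $\Gc$. In informed mode with all $c_m=0$, we have $r_{k,m}=0$ and $\sum n_{k,m}\le(U_\lambda+o(1))/\Delta_{\min}$. Theorem~\ref{thm:general} follows from Lemma~\ref{lem:learn}(a).

For the strategies in Table~\ref{tab}, $f_m=\max\{h_m(0,\mu_{\dagger,m}),c_m\}$. Hence $V_0$ is at least each of $\sum_{k\ne k_\dagger}\Delta_kG_k$ and $\sum_m\sum_{k\ne k_\dagger}\Delta_kf_m$. With \eqref{eq:G}, this proves Theorem~\ref{thm:main}(i). Informed TBL is consistent by Theorem~\ref{thm:general}, so (ii) and (iii) follow from \eqref{eq:UV} and Theorem~\ref{thm:lower}.\qed

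\subsection{UCB and $\varepsilon$-greedy Clients: Lemma~\ref{lem:ucb}}
The bound $h\le A/(y-x)^2$ is immediate or follows from Pinsker's inequality.

Under UCB1 and KL-UCB, a pulled arm has index at least $\hat\mu'_{\max}$. Hence there are no violations. For (R2), choose $y'>y$ and $\xi>0$ with $n<(1-\xi)h(x,y')$. If $t\ge T^{1-\xi}$, $\hat\mu'_k\ge x$ and $N_k\le nL$, then arm $k$ has index at least $y'$. If $N_j\ge\sqrt T$ and $\hat\mu'_j\le y$, then arm $j$ has index below $y'$ for large $T$. So at most $T^{1-\xi}+\sqrt T+1$ rounds are counted.

Under $\varepsilon$-greedy, violations occur only in exploration rounds. The number of exploratory pulls of an arm up to round $H$ is a sum of independent Bernoulli variables with mean $c\log H+O(1)$. This gives (R1), and Chebyshev's inequality gives the second part of (R2). The first part is vacuous because $h=0$.\qed

\subsection{Thompson Sampling Clients: Lemma~\ref{lem:ts}}
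For an arm with $N$ pulls and perceived mean $x$, the density $\phi$ of $\zeta$ is proportional to $e^{-N\kl(x,\cdot)}$. It is log-concave with mode $x$. For $y\ge x$ and $s\ge0$, log-concavity gives $\phi(y+s)\le\phi(x+s)\phi(y)/\phi(x)$. Integrating, and arguing symmetrically on the left, we get
\begin{equation}\label{eq:beta}
\Pb(\zeta>y)\le e^{-N\kl(x,y)}\quad(y\ge x),\qquad\Pb(\zeta\le y)\le e^{-N\kl(x,y)}\quad(y\le x).
\end{equation}
We also use the comparison device of Agrawal and Goyal \cite{agrawal}. Given the history, put $\rho=\Pb(\zeta_j>y)$. Independence of the draws gives
\begin{equation}\label{eq:compare}
\Pb\big(\max_i\zeta_i\le y\big)\le\frac{1-\rho}\rho\,\Pb(\pi(t)=j).
\end{equation}

\emph{(R1).} Consider a round in which pulling $k$ would be a violation. Let $j$ have the largest perceived mean, and let $y$ be a multiple of $\delta/2$ in $[\hat\mu'_j-\delta,\hat\mu'_j-\delta/2]$. By \eqref{eq:beta}, $\Pb(\zeta_k>y)\le1/H$. Such draws contribute at most $1$ over $H$ rounds. In every other violation, $\max_i\zeta_i\le y$.

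Fix $j$ and $y$, and consider rounds with $\hat\mu'_j\ge y+\delta/2$. The density of $\zeta_j$ is nondecreasing up to $y+\delta/2$. So $1-\rho\le\phi(y)\le2\rho/\delta$, which gives $1/\rho\le3/\delta$. By \eqref{eq:beta} and Pinsker's inequality, $1-\rho\le e^{-N_j\delta^2/2}$. Each value of $N_j$ is used by at most one pull of $j$. By \eqref{eq:compare}, the expected number of these rounds with $\max_i\zeta_i\le y$ is at most
\[
\frac3\delta\sum_{N\ge0}e^{-N\delta^2/2}\le9\delta^{-3}.
\]
Summing over $j$ and $y$ bounds the violations by $1+18K\delta^{-4}$, from any initial history.

\emph{(R2).} Since $0<n<h(x,y)$, we can choose $y<y'<y''<1$ with $n\kl(x,y'')<1$. For fixed $N$, $\zeta$ is stochastically increasing in $S$. Also $\int_0^1e^{-N\kl(x,z)}dz\le1$. So $\hat\mu'_k\ge x$ and $N_k\le nL$ imply
\[
\Pb(\zeta_k>y')\ge\rho_T:=(y''-y')T^{-n\kl(x,y'')}.
\]
By \eqref{eq:compare} for arm $k$, the counted rounds with $\max_i\zeta_i\le y'$ number at most $(nL+1)/\rho_T=o(T)$ in expectation. The other counted rounds have $\pi(t)=j$, $\hat\mu'_j\le y$ and $\zeta_j>y'$. By \eqref{eq:beta}, their expected number is at most $\sqrt T+1+Te^{-2\sqrt T(y'-y)^2}=o(T)$.

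\emph{Tie-sharing.} Let $S=gN\pm1$ and $Ng(1-g)\to\infty$. Both Beta parameters diverge, so the standardized draw is asymptotically normal. Its mean is $g+O(1/N)$, and its standard deviation is asymptotic to $\sqrt{g(1-g)/N}$, which dominates $1/N$. Thus $\Pb(\zeta>g)\to1/2$. Choose $B$ so that this probability lies in $[1/3,2/3]$ whenever $Ng(1-g)\ge B$. By stochastic monotonicity, with probability at least $3^{-K}$, some arm of the given set draws above $g$ and all arms outside it draw below $g$.\qed

\subsection{No-regret Clients: Theorem~\ref{thm:impossible}}
Let $\xi=1/32$ and $n_0=\lceil L/\xi^2\rceil$. The client pulls each arm $n_0$ times and records the perceived means $r_1,r_2$. If $|r_1-r_2|>2\xi$, it commits to the better arm. Otherwise it starts a fresh copy of UCB1. After round $\lfloor T/2\rfloor$, it raises an alarm if some arm's overall perceived mean differs from $r_k$ by more than $2\xi$. After an alarm, it alternates between the arms.

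In an i.i.d.\ bandit, with probability at least $1-4/T$, all sample means with between $n_0$ and $T$ samples are accurate to $\xi$. Then any commitment is correct and there is no alarm. The regret is thus at most $n_0\Delta+4$ plus that of UCB1, which is $O(L/\Delta)$ \cite{auer}.

Define instances $\Pb_\pm$ using a small $s\in(0,1/4)$. Client 1 has constant rewards $1/4$ and $3/4$ on arms 1 and 2. Client 2 has Bernoulli$(3/4\pm s)$ rewards on arm 1 and constant reward $1/4$ on arm 2. Arm 1 is optimal under $\Pb_+$, arm 2 is optimal under $\Pb_-$, and the gap is $s/2$.

Let $\Ac$ be the event that client 1 has $r_2>1/2$. If this client raises an alarm, or pulls the optimal arm fewer than $T/4$ times by round $\lfloor T/2\rfloor$, it incurs regret $\Omega(sT)$. Suppose neither happens.
\begin{itemize}
\item Under $\Pb_+$ on $\Ac$, the client did not commit to arm 2, so $r_1\ge1/2-2\xi$. The perceived mean of arm 1 at the check is at least $1/2-4\xi=3/8$. The cost is at least $T/32$.
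\item Under $\Pb_-$ on $\Ac^c$, the perceived mean of arm 2 at the check is at most $9/16$. The cost is again at least $T/32$.
\end{itemize}
The event $\Ac$ depends on the first $2n_0$ rounds. The Bretagnolle--Huber inequality, $P(\Ac)+Q(\Ac^c)\ge\frac12e^{-\KL(P,Q)}$, gives
\[
\Pb_+(\Ac)+\Pb_-(\Ac^c)\ge\tfrac12\exp\big(-2n_0\kl(3/4+s,3/4-s)\big).
\]
For $s$ small enough in terms of $\beta$, this is at least $T^{-\beta/2}$ for large $T$. One instance then has $R_F+C_F=\Omega(sT^{1-\beta/2})$, which eventually exceeds $T^{1-\beta}$.\qed

\section{TDR: Performance Analysis}\label{app:tdr}
Here $\lesssim$ hides universal constants.

\emph{Active arms.} The sequence $\gamma_\psi$ is nonincreasing. By induction, all active arms receive the same reward on their $i$-th pull, so an active arm with fewer pulls has a strictly larger index. The active arms are therefore pulled in turn. Until one arm remains, all clients see the same history and act identically. Hence no active arm exceeds $F(\psi)$ pulls in epoch $\psi$.

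\emph{Elimination.} By Hoeffding's inequality, an estimate in epoch $\psi$ errs by more than $2^{-\psi-3}$ with probability at most $2T^{-3}$. At most $T$ epochs have $F(\psi)\le T$. So all estimates are this accurate with probability at least $1-2/T$. The complement adds $O(M\Delta_{\max})$ regret and $O(M)$ cost, which the bounds absorb.

Assume the estimates are accurate. Then $k_\dagger$ is never eliminated. Let $\Psi$ be the last epoch started, let $\psi_k\le\Psi$ be the last epoch in which $k$ is active, and put $d_k=2^{-\psi_k}$. The elimination rule gives $\Delta_k\le2d_k$ for all $k$, where $\Delta_{k_\dagger}=\Delta_{\min}$. It also gives $d_k\le4\Delta_k$ for $k$ in the set $E$ of eliminated arms.

Let $K_\psi$ count the active arms in epoch $\psi$. Put
\[
\alpha_\psi=\sum_k\frac1{d_k(\psi)},\quad\alpha=\alpha_\Psi,\quad\beta=\sum_{k\in E}d_k,\quad\bar\beta=\sum_kd_k,\quad q=\sum_kd_k^{-2}.
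\]
With sums over $k\ne k_\dagger$, we have $\alpha\lesssim\sum1/\Delta_k$, $\beta\lesssim\sum\Delta_k$ and $q\lesssim\sum1/\Delta_k^2$. For one client, the pulls of active arms during the epochs incur regret $\lesssim\sum\Delta_k+L\alpha/M$ and cost $\lesssim K+Lq/M$.

\emph{Eliminated arms.} Fix $m$ and put $w=\min\{\gamma_\Psi,\mu_{\dagger,m}\}$. During the epochs, every active arm has index at least $w$. Afterwards, $k_\dagger$ has index at least $w$ in round $t$ unless, for some $s\le t$, its first $s$ subsequent samples sum to less than $s\mu_{\dagger,m}-\sqrt{2s\log t}$. This has probability at most $t^{-3}$. So there are $O(1)$ exceptional rounds in expectation, which the bounds also absorb.

Let $S_k$ be the total reward revealed on $k\in E$ while it was active. In a nonexceptional round, a later pull of $k$ requires $S_k/N_k+\sqrt{2L/N_k}\ge w$. The number of these pulls is therefore
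\begin{equation}\label{eq:post}
\lesssim S_k/w+L/w^2.
\end{equation}
Since $\sum_kd_k(\psi)\le\beta+K_\psi2^{-\psi}$ and $\alpha_\psi\ge K_\psi2^\psi$, we have $\gamma_\psi\le\sqrt M(\sqrt{\beta/\alpha_\psi}+2^{-\psi})$. Every active pull of an arm after its first lies in an epoch with $F(\psi)\ge2$, and there $F(\psi)\lesssim4^\psi L/M$. Hence
\begin{equation}\label{eq:S}
S_k\lesssim1+\frac L{\sqrt M}\sum_{\psi\le\psi_k}\Big(4^\psi\sqrt{\beta/\alpha_\psi}+2^\psi\Big).
\end{equation}

\emph{Regret.} With $\alpha_0=0$, we have $K_\psi2^\psi\le2(\alpha_\psi-\alpha_{\psi-1})$. So $\sum_\psi K_\psi2^\psi/\sqrt{\alpha_\psi}\le4\sqrt\alpha$. Also $|E|\le\sqrt{\alpha\beta}$ by Cauchy--Schwarz. Multiply \eqref{eq:S} by $d_k$, which is at most $2^{-\psi}$ in each summand, and sum over $E$. This gives
\[
\sum_{k\in E}d_kS_k\lesssim\beta+L\sqrt{\alpha\beta/M}.
\]
By \eqref{eq:post} and the AM--GM inequality, the regret from eliminated arms is $\lesssim L\alpha/M+L\beta/w^2$. If $w<\mu_{\dagger,m}$, then $w^2=M\bar\beta/\alpha$, and so $\beta/w^2\le\alpha/M$. In all cases this regret is $\lesssim L\alpha/M+L\beta/\mu_{\dagger,m}^2$. Summing over clients proves the regret bound.

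\emph{Cost.} A pull of an eliminated arm has conditional expected cost $\mu_{k,m}$. If $w=\mu_{\dagger,m}$, then \eqref{eq:post} and $S_k\le F(\psi_k)\lesssim1+L/(M\Delta_k^2)$ give the last two terms of the cost bound.

Otherwise $w^2=M\bar\beta/\alpha$, and we show that the sum of \eqref{eq:post} over $E$ is $\lesssim Lq/M$. Chebyshev's sum inequality gives $K\alpha\le\bar\beta q$, so $KL/w^2\le Lq/M$. Next,
\[
\sum_\psi K_\psi4^\psi\sqrt{\alpha/\alpha_\psi}\le\sum_\psi K_\psi4^\psi\frac\alpha{\alpha_\psi}\le\sum_\psi\big[K_\psi4^\psi+2^\psi(\alpha-\alpha_\psi)\big]\lesssim q,
\]
because $\alpha-\alpha_\psi\le\sum_{k:\psi_k>\psi}2^{\psi_k}$. Also $\sum_\psi K_\psi2^\psi\le2\alpha$. Thus \eqref{eq:S} and $\beta\le\bar\beta$ yield
\[
\sum_{k\in E}\frac{S_k}w\lesssim\frac Kw+\frac LM\Big(q+\frac{\alpha^{3/2}}{\bar\beta^{1/2}}\Big)\lesssim\frac{Lq}M.
\]
The last step uses H\"older's inequality, $\alpha\le q^{2/3}\bar\beta^{1/3}$. Summing over clients proves Theorem~\ref{thm:tdr}.\qed

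\end{document}
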